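# Sufficient and no-gap second-order conditions for optimal control of the obstacle problem beyond smooth free boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order sufficient condition with an explicit curvature term is proved for distributed control of the obstacle problem in two and three dimensions, for control costs with coercive second derivative. It requires no regularity of the active set. Its one-sided hypothesis on the multipliers is weaker than the sign conditions of Kunisch and D. Wachsmuth and the compatibility conditions of Christof and G. Wachsmuth.

The condition is also necessary for quadratic growth in two situations. In the first, the active set is arbitrary and the multipliers are generated, up to lower order terms, by a Lipschitz vector field. In the second, the operator is the Laplacian, the data satisfy nondegeneracy and regularity conditions, and the free boundary may be singular. The geometry of the singular points is unrestricted where the adjoint state is positive. The remaining singular points must form a set of capacity zero, consisting of planar cusps and touching points of $C^{1,\epsilon}$ boundaries, near which a strict sign condition holds.

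**Mathematics Subject Classification.** 49K20, 49J40, 35R35.

**Keywords and phrases.** Obstacle problem, optimal control, second-order conditions, quadratic growth, singular free boundary.

## 1. Introduction, problem statement, curvature terms

The problem studied in this paper is

$$
\begin{cases}\min\ J(y,u)=g(y)+j(u)\quad\text{over } u\in L^2(\Omega),\text{ where}\\ y\in K,\qquad \langle Ay-u,\phi-y\rangle\ge0\quad\text{for all }\phi\in K,\end{cases}\tag{P}
$$

with an elliptic operator $A$ and $K=\{v\in H_0^1(\Omega):v\le\psi\}$. In terms of the slack $s=\psi-y$, the constraint reads

$$
Ay+\lambda=u,\qquad s\ge0,\qquad\lambda\ge0,\qquad\lambda s=0.\tag{1.1}
$$

Let $(y^*,u^*)$ be strongly stationary, with slack $s^*$, multiplier $\lambda^*$ and adjoint variables $p^*,\mu^*$. We ask when there are $\alpha,r>0$ such that

$$
J(y(u),u)\ge J(y^*,u^*)+\alpha\|u-u^*\|_{L^2}^2\qquad\text{whenever }\|u-u^*\|_{L^2}<r.\tag{1.2}
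$$

Mignot [10] identified a case in which (P) is convex. Kunisch and D. Wachsmuth [9, Theorem 2.12] proved (1.2) when $j''(u^*)$ is coercive, the second derivative of $J$ is positive on the critical directions, and

$$
p^*\ge-\beta s^*\ \text{ on }\{0<s^*<\tau\},\qquad \mu^*\ge-\beta\lambda^*\tag{1.3}
$$

holds with $\beta=0$ and some $\tau>0$. Building on work on global minima [2], Christof and G. Wachsmuth [5, Theorem 3.3] admitted any $\beta\ge0$. They also treated control bounds, which are not considered here, and further weakened the requirement on $p^*$ for Tikhonov functionals. Their counterexamples show that such conditions cannot simply be dropped, and they point to the difficulty of finding necessary conditions. These results contain no term for the curvature of the constraint (1.1). Condition (1.3) excludes negative curvature, and positive curvature is discarded.

Section 2 supplies a curvature term for arbitrary active sets. Theorem 2.4 requires (1.3) only after the multipliers have been corrected by a Lipschitz vector field. It contains [9, Theorem 2.12] and, for problem (P), [5, Theorem 3.3(i)]. If the corrected multipliers satisfy two-sided bounds, the condition is equivalent to (1.2), still without any assumption on the active set (Theorem 2.6).

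Section 3 concerns nondegenerate problems with $A=-\Delta$. Let $z$ be the linearized state in the direction $h$. Theorem 3.1 characterizes (1.2) by the positivity of

$$
g''(y^*)(z,z)+j''(u^*)(h,h)+\int_{\text{free boundary}}\frac{|\nabla z|^2}{u^*-A\psi}\,\mathrm d\mu^*
$$

on an explicit cone of directions $h$. No geometric assumption is made at singular points where $p^*$ is positive. The other singular points may be planar cusps, double points, or junctions between thin and thick parts of the active set, provided that they have capacity zero and a strict sign condition holds near them. We do not obtain a characterization at every stationary point.

Several ideas come from elsewhere. The argument by contradiction follows [9], and the treatment of $\beta$ follows [2, 5]. The vector fields enter through Rellich's identity [12]. The contribution of thin active sets is an envelope-like effect in the sense of Kawasaki [8], familiar from semi-infinite programming [3]; see [4] for abstract curvature functionals. On a smooth free boundary, a boundary integral is what shape calculus suggests, compare [6, 14]. Our main concern is with singular free boundaries, which can be very irregular even for smooth data [13].

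### Standing assumptions

We work in the setting of [9].

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^{1,1}$ domain.
2. With the summation convention, $Ay=-\partial_i(a_{ij}\partial_jy)+a_j\partial_jy+a_0y$. The matrix $(a_{ij})$ is symmetric, Lipschitz and uniformly elliptic, $a_j,\partial_ja_j,a_0\in L^\infty(\Omega)$, $a_0\ge0$, and $A$ is coercive on $H_0^1(\Omega)$.
3. $\psi\in H_0^1(\Omega)\cap H^2(\Omega)$ and $(A\psi)^-\in L^\infty(\Omega)$, where $v^\pm=\max(\pm v,0)$.
4. $g$ is $C^1$ on $L^2(\Omega)$ and $C^2$ on $H_0^1(\Omega)$, and $j$ is $C^2$ on $L^2(\Omega)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Capacity and "quasi-everywhere" (q.e.) refer to $H^1$, and Sobolev functions are taken quasi-continuous.

## 2. Optimality conditions for arbitrary active sets

The following facts are taken from [10], [9, Lemmas 2.1–2.4] and [5, Theorem 2.2]. Formula (2.1) holds because $\nabla s$ and $D^2s$ vanish a.e. on $\{s=0\}$.

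**Lemma 2.1.** *For $u\in L^2(\Omega)$, system (1.1) has a unique solution $(y,\lambda)\in(H^2\cap H_0^1)\times L^2$, and*

$$
\lambda=(u-A\psi)\mathbf 1_{\{s=0\}},\qquad\lambda\nabla s=0\quad\text{a.e.}\tag{2.1}
$$

*The map $u\mapsto y$ is Lipschitz from $H^{-1}$ to $H_0^1$ and from $L^2$ to $L^\infty$.*

*Given $u^*$, put $\mathcal A=\{x\in\Omega:s^*(x)=0\}$ and*

$$
S=\{\phi\in H_0^1(\Omega):\phi\le0\text{ q.e. on }\mathcal A,\ (\lambda^*,\phi)=0\}.
$$

*Let $u_k=u^*+t_kh_k$ with $t_k\downarrow0$ and $h_k\rightharpoonup h$ in $L^2$. Then*

$$
z_k:=\frac{y_k-y^*}{t_k}\to z=y'(u^*;h)\ \text{ in }H_0^1,\qquad
\eta_k:=\frac{\lambda_k-\lambda^*}{t_k}\to\eta=h-Az\ \text{ in }H^{-1}.
$$

*Here $z\in S$, $\langle\eta,z\rangle=0$, and $\langle\eta,\phi\rangle\le0$ for all $\phi\in S$.*

We set $\mathcal I=\Omega\setminus\mathcal A$ and $f^*=u^*-A\psi$. The letters $z,\eta$ denote the derivatives in the direction $h$, so $Az=h$ in $\mathcal I$. We abbreviate

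$$
L(h)=g''(y^*)(z,z)+j''(u^*)(h,h).
$$

### 2.1. First-order condition and expansion of the cost

Every local solution of (P) is strongly stationary [10], [9, Theorem 2.7]. This means that there are $p^*\in H_0^1\cap L^\infty$ and $\mu^*\in H^{-1}$ with

$$
A^*p^*+\mu^*+g'(y^*)=0,\quad j'(u^*)=p^*,\quad -p^*\in S,\quad\langle\mu^*,\phi\rangle\le0\ \ \forall\phi\in S.\tag{2.2}
$$

**From now on, (2.2) is assumed.** It gives $\lambda^*p^*=0$, $\langle\mu^*,s^*\rangle=0$, $\operatorname{supp}\mu^*\subset\mathcal A$, and

$$
g'(y^*)z+j'(u^*)h=\langle\eta,p^*\rangle+\langle\mu^*,-z\rangle,\tag{2.3}
$$

where both terms on the right are nonnegative.

**Lemma 2.2.** *Put $R(u)=(\lambda,p^*)+\langle\mu^*,s\rangle$. For sequences as in Lemma 2.1,*

$$
J(y_k,u_k)-J(y^*,u^*)=R(u_k)+\frac{t_k^2}2\big(g''(y^*)(z,z)+j''(u^*)(h_k,h_k)\big)+o(t_k^2).
$$

*Proof.* By (2.2) and $Az_k+\eta_k=h_k$, the linear term in Taylor's formula is $t_k(\eta_k,p^*)-t_k\langle\mu^*,z_k\rangle=R(u_k)$. In the quadratic term we use $z_k\to z$. ∎

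Let $\mathcal X$ be the space of Lipschitz vector fields with compact support in $\Omega$. For $X\in\mathcal X$ define

$$
q_X(h)=\int_\Omega(h-a_j\partial_jz-a_0z)\,X\cdot\nabla z-a_{ij}\,\partial_jz\,\partial_iX_l\,\partial_lz+\tfrac12\operatorname{div}(a_{ij}X)\,\partial_iz\,\partial_jz\ \mathrm dx.
$$

The field $X$ will serve as a multiplier for the redundant constraint $\lambda\nabla s=0$.

**Lemma 2.3.** *For $X\in\mathcal X$ and sequences as in Lemma 2.1,*

$$
(\lambda_k,s^*)+(\lambda^*,s_k)=o(t_k^2),\qquad
(\lambda_k,X\cdot\nabla s^*)+(\lambda^*,X\cdot\nabla s_k)=t_k^2q_X(h)+o(t_k^2).
$$

*Proof.* By (1.1) and (2.1), the left-hand sides equal $t_k^2(\eta_k,z_k)$ and $t_k^2(\eta_k,X\cdot\nabla z_k)$. We have $(\eta_k,z_k)\to\langle\eta,z\rangle=0$.

Since $z_k\in H^2$, we can integrate by parts in $(h_k-Az_k,X\cdot\nabla z_k)$, using

$$
a_{ij}\,\partial_jz_k\,X\cdot\nabla\partial_iz_k=\tfrac12a_{ij}\,X\cdot\nabla(\partial_iz_k\,\partial_jz_k).
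$$

The result is the integral defining $q_X$, with $(z_k,h_k)$ in place of $(z,h)$. It converges to $q_X(h)$ because $z_k\to z$ strongly in $H_0^1$. ∎

### 2.2. Sufficient optimality condition

Let $U\subset\Omega$ be the open set of points having a neighborhood in which $s^*$ is $C^2$ and $p^*$ has a positive essential infimum. In $U$ we have $\lambda^*=0$, the function $f^*=-As^*$ is locally bounded, and $\mu^*$ is a nonnegative measure by (2.2). Define the cone

$$
\mathcal C=\{h\in L^2(\Omega):\ g'(y^*)z+j'(u^*)h=0,\ \ Az=h\text{ in }U,\ \ z\le0\text{ everywhere on }\mathcal A\cap U\}.
$$

The equation $Az=h$ gives $z\in H^2_{\rm loc}(U)\subset C(U)$, so the last condition is meaningful even on sets of capacity zero. For $h\in\mathcal C$ and $V\in C_c^\infty(U)^n$ put

$$
r_V(h)=\int_U\big(V\cdot\nabla z-\tfrac12D^2s^*(V,V)\big)\,\mathrm d\mu^*.
$$

**Assumption 1.**

(i) *There is $\gamma>0$ with $j''(u^*)(h,h)\ge\gamma\|h\|^2$ for all $h\in L^2(\Omega)$.*

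(ii) *There is at least one admissible field. Here $X\in\mathcal X$ is called admissible if, for some $\beta\ge0$, $\tau>0$ and $\theta\in[0,2\gamma)$,*

$$
\begin{aligned}
p_X&:=p^*-X\cdot\nabla s^*+\beta s^*+\theta(f^*)^-\ge0&&\text{a.e. on }\{s^*<\tau\},\\
\mu_X&:=\mu^*+\operatorname{div}(\lambda^*X)+\beta\lambda^*\ge0&&\text{in }H^{-1}(\Omega).
\end{aligned}
$$

(iii) *$L(h)+\kappa(h)>0$ for all $h\in\mathcal C\setminus\{0\}$, where*

$$
\kappa(h)=2\sup_{X\text{ admissible}}q_X(h)+2\sup_{V\in C_c^\infty(U)^n}r_V(h)\in(-\infty,+\infty].
$$

**Theorem 2.4.** *If (2.2) and Assumption 1 hold, then (1.2) holds for some $\alpha,r>0$.*

**Remark 2.5.** Under (1.3), the field $X=0$ is admissible and $\kappa\ge0$. Moreover, $\mathcal C$ is contained in the critical cone of [9]. Thus the hypotheses of [9, Theorem 2.12] imply Assumption 1, also when they are relaxed to $\beta>0$. The term containing $\theta$ adapts the observation of [5, Section 6] that sufficiently negative values of the adjoint state can be harmless.

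*Proof of Theorem 2.4.* Suppose that the claim fails. Then there are $u_k=u^*+t_kh_k$ with $t_k\downarrow0$, $\|h_k\|=1$, $h_k\rightharpoonup h$ and

$$
J(y_k,u_k)-J(y^*,u^*)\le t_k^2/k.
$$

Dividing by $t_k$ and using (2.3), we get $g'(y^*)z+j'(u^*)h=0$.

Fix an admissible $X$ and put $P_k=t_k^{-2}\big((\lambda_k,p_X)+\langle\mu_X,s_k\rangle\big)$. By the $L^\infty$ estimate, $\lambda_k$ vanishes outside $\{s^*\le Ct_k\}$. Hence both summands of $P_k$ are nonnegative for large $k$. Lemma 2.3 gives

$$
R(u_k)=t_k^2\big(q_X(h)+P_k+o(1)\big)-\theta(\lambda_k,(f^*)^-).
$$

By (2.1), almost every point with $\lambda_k(f^*)^->0$ lies in $M_k=\{0<s^*\le Ct_k\}$ and satisfies $t_kh_k=\lambda_k+(f^*)^-$. Put $d_k=\|h_k-h\|^2$. Since $|M_k|\to0$,

$$
(\lambda_k,(f^*)^-)\le\tfrac14t_k^2\|h_k\|_{L^2(M_k)}^2\le\tfrac14t_k^2(d_k+o(1)).
$$

Also, $j''(u^*)(h_k,h_k)\ge j''(u^*)(h,h)+\gamma d_k+o(1)$. Lemma 2.2 now yields

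$$
\tfrac12L(h)+q_X(h)+\Big(\frac\gamma2-\frac\theta4\Big)d_k+P_k\le o(1).\tag{2.4}
$$

Thus $P_k$ is bounded. Furthermore $h\ne0$, since otherwise $d_k=1$ and (2.4) is impossible.

We next show that $h\in\mathcal C$. Let $U'\Subset U$ be open. Since $\nabla s^*=0$ on $\mathcal A\cap U$, we have $p_X\ge c>0$ on $U'\cap\{s^*\le Ct_k\}$ for large $k$. Therefore $\|\lambda_k\|_{L^1(U')}\le Ct_k^2$. The identity $\lambda_k^2=\lambda_k(f^*+t_kh_k)$ then gives $\|\lambda_k\|_{L^2(U')}\le Ct_k$.

Consequently $\eta_k$ is bounded in $L^2(U')$ and tends to zero in $L^1(U')$. So $Az=h$ in $U$, and $z_k$ is bounded in $H^2_{\rm loc}(U)$. In particular $z_k\to z$ locally uniformly in $U$. As $z_k\le0$ on $\mathcal A$, we obtain $h\in\mathcal C$.

Finally, let $V\in C_c^\infty(U)^n$ and $\Phi_k=\mathrm{id}+t_kV$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}V$. Since $\mu_X\ge0$, $\mu_X=\mu^*$ in $U$, and $s_k\ge0$,

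$$
P_k\ge\frac{\langle\mu^*,\chi s_k\rangle}{t_k^2}\ge\frac{\langle\mu^*,s_k-s_k\circ\Phi_k\rangle}{t_k^2}
=\Big\langle\mu^*,\frac{z_k\circ\Phi_k-z_k}{t_k}\Big\rangle-\int_U\frac{s^*\circ\Phi_k-s^*}{t_k^2}\,\mathrm d\mu^*.
$$

The first quotient on the right converges weakly in $H_0^1$ to $V\cdot\nabla z$, by the local $H^2$ bound. The second converges uniformly on $\mathcal A$ to $\frac12D^2s^*(V,V)$. Hence $\liminf P_k\ge r_V(h)$.

Taking the suprema over $X$ and $V$ in (2.4) gives $L(h)+\kappa(h)\le0$, contrary to Assumption 1(iii). ∎

### 2.3. Necessity under two-sided bounds

**Theorem 2.6.** *Let (2.2) and Assumption 1(i) hold. Suppose that, for some $X\in\mathcal X$, $\beta\ge0$ and $\tau>0$,*

$$
|p^*-X\cdot\nabla s^*|\le\beta s^*\ \text{ a.e. on }\{s^*<\tau\},\qquad-\beta\lambda^*\le\mu^*+\operatorname{div}(\lambda^*X)\le\beta\lambda^*.\tag{2.5}
$$

*Then (1.2) holds for some $\alpha,r>0$ if and only if $L(h)+2q_X(h)>0$ for all $h\in L^2(\Omega)\setminus\{0\}$.*

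*Proof.* Sufficiency follows from Theorem 2.4. For any $h$, Lemma 2.3 and (2.5) give $R(u^*+th)=t^2q_X(h)+o(t^2)$. By Lemma 2.2, (1.2) therefore implies $L(h)+2q_X(h)\ge2\alpha\|h\|^2$. ∎

**Remark 2.7.** Condition (2.5) does not force any regularity of $\mathcal A$, nor strict complementarity. Let $A=-\Delta$, take any $u^*$ with $f^*\in H^1(\Omega)$ and any $X\in C_c^\infty(\Omega)^n$, and set $p^*=X\cdot\nabla s^*$ and $\mu^*=-\operatorname{div}(\lambda^*X)$. Then $p^*$ is continuous and vanishes on $\mathcal A$, the functional $\mu^*$ annihilates $S$, and

$$
\Delta p^*-\mu^*=\operatorname{div}(f^*X)+2DX:D^2s^*-(\operatorname{div}X)\Delta s^*+\Delta X\cdot\nabla s^*\in L^2(\Omega).
$$

Thus (2.2) and (2.5) hold for

$$
J=\tfrac12\|y-y_d\|^2+\tfrac\gamma2\|u-u_d\|^2,\qquad y_d=y^*-\Delta p^*+\mu^*,\quad u_d=u^*-p^*/\gamma.\tag{2.6}
$$

## 3. Necessary and sufficient conditions at singular free boundaries

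### 3.1. The curvature as an integral over the free boundary

The following assumption is in force throughout this section.

**Assumption 2.** *We have $A=-\Delta$ and $g'(y^*)\in L^\infty(\Omega)$. Near $\partial\Omega$, $s^*\ge c\operatorname{dist}(\cdot,\partial\Omega)$ with $c>0$. In a neighborhood of $\mathcal A$, the function $f^*$ is positive and belongs to $W^{1,m}$ for some $m\in(n,\infty)$.*

Then $\mathcal A$ is compact, $\Delta s^*+\lambda^*=f^*$, and $\lambda^*=f^*\ge c>0$ a.e. on $\mathcal A$. All elements of $S$ vanish a.e. on $\mathcal A$. We divide $\partial\mathcal A$ into three parts.

- $\Gamma$ consists of the *regular points*. Near such a point, $\partial\mathcal A$ is a $C^2$ hypersurface separating $\operatorname{int}\mathcal A$ from $\mathcal I$, $f^*$ is Lipschitz, and $s^*|_{\mathcal I}$ and $p^*|_{\mathcal I}$ are $C^3$ and $C^2$, respectively, up to the hypersurface. The unit normal $\nu$ points into $\mathcal I$.
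- $\Sigma=\mathcal A\cap U$ consists of the active points near which $p^*$ has a positive lower bound. Near such a point $\lambda^*=0$, so $s^*\in W^{3,m}\subset C^2$ automatically. The set $\Sigma$ has Lebesgue measure zero.
- $E=\partial\mathcal A\setminus(\Gamma\cup\Sigma)$ is the compact remainder.

Let $\sigma$ be the $(n-1)$-dimensional Hausdorff measure. Near $\Gamma\cup\operatorname{int}\mathcal A$, the equation $\mu^*=\Delta p^*-g'(y^*)$ gives

$$
\mu^*=\partial_\nu p^*\,\sigma|_\Gamma-g'(y^*)\mathbf 1_{\mathcal A}.\tag{3.1}
$$

Each $z=y'(u^*;h)$ is locally $H^2$ up to $\Gamma$ from the side of $\mathcal I$. Using the trace of $\nabla z$ from that side, we define for $h\in\mathcal C$

$$
\kappa_0(z)=\int_{\Gamma\cup\Sigma}\frac{|\nabla z|^2}{f^*}\,\mathrm d\mu^*
=\int_\Gamma\frac{\partial_\nu p^*}{f^*}|\nabla z|^2\,\mathrm d\sigma+\int_\Sigma\frac{|\nabla z|^2}{f^*}\,\mathrm d\mu^*.
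$$

**Assumption 3.** *There are an open set $O\supset E$ and $\beta\ge0$ such that $p^*\ge-\beta s^*$ and $\mu^*\ge-\beta\lambda^*$ in $O$.*

This is (1.3), imposed near $E$ only. It implies $\partial_\nu p^*\ge0$ on $\Gamma\cap O$. Since $\Gamma\setminus O$ is compact, $\kappa_0(z)$ is well defined in $(-\infty,+\infty]$.

The next assumption is used only for necessity.

**Assumption 4.** *The set $E$ has capacity zero, and $\mu^*\ge c\,\sigma$ on $(\Gamma\cup\Sigma)\cap O$ for some $c>0$. Each $x_0\in E$ is the center of a ball $B$ in which one of the following holds for some $\epsilon>0$.*

(a) *$\mathcal I\cap B=(D_1\cup\dots\cup D_N)\cap B$, with disjoint, bounded, simply connected $C^{1,\epsilon}$ domains $D_i$, whose boundaries may touch.*

(b) *$n=2$, $E\cap B=\{x_0\}$, and $\mathcal I\cap B=D\cap B$. Here $D$ is a Jordan domain with a corner of opening $2\pi$ at $x_0$, formed by two $C^{1,\epsilon}$ arcs.*

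Case (a) includes double points and junctions of thin and thick parts of $\mathcal A$. Case (b) is a cusp of $\mathcal A$.

**Theorem 3.1.** *Let (2.2) and Assumptions 1(i), 2 and 3 hold.*

(i) *The condition*

$$
L(h)+\kappa_0(z)>0\qquad\text{for all }h\in\mathcal C\setminus\{0\}\tag{3.2}
$$

*implies (1.2) for some $\alpha,r>0$.*

(ii) *Let Assumption 4 hold as well. If (1.2) holds with some $\alpha\ge0$ and $r>0$, then*

$$
L(h)+\kappa_0(z)\ge2\alpha\|h\|^2\qquad\text{for all }h\in\mathcal C.
$$

*In this case (3.2) is therefore equivalent to quadratic growth.*

When $p^*$ does not vanish at the singular points, Assumptions 3 and 4 are not needed.

**Corollary 3.2.** *Let (2.2) and Assumptions 1(i) and 2 hold. Suppose that $p^*$ is continuous and has no zero on $\partial\mathcal A\setminus\Gamma$. Then quadratic growth holds if and only if $p^*>0$ on $\partial\mathcal A\setminus\Gamma$ and (3.2) is satisfied.*

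The proofs occupy Sections 3.2–3.4.

### 3.2. Lower bound for the curvature

**Lemma 3.3.** *Let $\Gamma_0\subset\Gamma$ be compact. There are $X\in\mathcal X$ and $\chi\in C_c^\infty(\Omega)$, with $0\le\chi\le1$, $\chi=1$ near $\Gamma_0$ and $\operatorname{supp}\chi\cap\partial\mathcal A\subset\Gamma$, such that*

$$
p^*-X\cdot\nabla s^*=(1-\chi)p^*,\qquad\mu^*+\operatorname{div}(\lambda^*X)=(1-\chi)\mu^*+\rho,\qquad|\rho|\le C\lambda^*,\tag{3.3}
$$

$$
2q_X(h)=\int_\Gamma\chi\,\frac{|\nabla z|^2}{f^*}\,\mathrm d\mu^*\qquad\text{for all }h\in L^2(\Omega).\tag{3.4}
$$

*Proof.* On $\Gamma$ we have $\nabla s^*=0$, and hence $D^2s^*=f^*\nu\otimes\nu$ from the inactive side. Fix $x_0\in\Gamma$ and $e=\nu(x_0)$. The functions $p^*$ and $\partial_es^*$ are $C^2$ up to $\Gamma$ and vanish there, and $\partial_\nu\partial_es^*=f^*\,e\cdot\nu>0$ near $x_0$.

Thus the field $(p^*/\partial_es^*)e$ is $C^1$ up to $\Gamma$ and has a local Lipschitz extension $X_0$. It satisfies $X_0\cdot\nabla s^*=p^*$ on both sides of $\Gamma$, and $f^*X_0\cdot\nu=\partial_\nu p^*$ on $\Gamma$. Combining finitely many such fields by a partition of unity with sum $\chi$, we obtain

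$$
X\cdot\nabla s^*=\chi p^*\ \text{ in }\Omega,\qquad f^*X\cdot\nu=\chi\,\partial_\nu p^*\ \text{ on }\Gamma.
$$

Now (3.3) follows from (3.1) and

$$
\operatorname{div}(\lambda^*X)=\mathbf 1_{\mathcal A}\operatorname{div}(f^*X)-f^*X\cdot\nu\,\sigma|_\Gamma.
$$

The integrand of $q_X$ vanishes a.e. on $\mathcal A$. In $\mathcal I$ it equals $\operatorname{div}\big(\frac12|\nabla z|^2X-(X\cdot\nabla z)\nabla z\big)$. Since $\nabla z$ is normal on $\Gamma$, the divergence theorem gives $2q_X(h)=\int_\Gamma X\cdot\nu\,|\nabla z|^2\,\mathrm d\sigma$, which is (3.4). ∎

We also need a trace inequality on $\Sigma$. Testing the adjoint equation with $w^2e^{p^*}$, where $w\in C_c^\infty(U)$, gives

$$
\int w^2e^{p^*}\mathrm d\mu^*\le\int e^{p^*}\big(|\nabla w|^2+|g'(y^*)|w^2\big)\,\mathrm dx.
$$

As $p^*$ is bounded, it follows that

$$
\int_\Sigma w^2\,\mathrm d\mu^*\le C\|w\|_{H^1}^2\qquad\text{for all }w\in H_0^1(U).\tag{3.5}
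$$

*Proof of Theorem 3.1(i).* Apply Lemma 3.3 with $\Gamma_0\supset\Gamma\setminus O$. We claim that $(1-\chi)p^*\ge-Cs^*$ and $(1-\chi)\mu^*\ge-C\lambda^*$. By compactness it suffices to check this near each point of $\overline\Omega$.

In $O$ the claim follows from Assumption 3, and near $\Gamma\setminus O$ we have $\chi=1$. In $\operatorname{int}\mathcal A$ we use $p^*=0$ and (3.1). In $U$ both multipliers are nonnegative. In $\mathcal I$ we have $\mu^*=0$ and $s^*>0$, and $p^*$ is bounded. Near $\partial\Omega$, elliptic regularity makes $p^*$ Lipschitz, so $|p^*|\le Cs^*$. This proves the claim, and $X$ is admissible by (3.3).

Let $\Gamma_0$ exhaust $\Gamma$. By (3.4) and Fatou's lemma, $2\sup_Xq_X(h)$ is at least the integral over $\Gamma$ in $\kappa_0(z)$.

On $\Sigma$, the matrix $D^2s^*$ is positive semidefinite with trace $f^*$. Hence

$$
2r_V(h)\ge\int_\Sigma\big(2V\cdot\nabla z-f^*|V|^2\big)\,\mathrm d\mu^*.
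$$

By (3.5), we may let $V$ approximate, in $L^2(\mu^*|_\Sigma)$, the restriction of $\nabla z/f^*$ to any compact subset of $\Sigma$. This produces the integral over $\Sigma$. Thus $\kappa(h)\ge\kappa_0(z)$ on $\mathcal C$, and Theorem 2.4 applies. ∎

### 3.3. Approximation of critical directions

In this subsection Assumptions 3 and 4 hold, and $h\in\mathcal C$ satisfies $\kappa_0(z)<\infty$.

By (2.3), $\langle\mu^*,z\rangle=0$. For $\vartheta\in C_c^\infty(U)$ with $0\le\vartheta\le1$, both $\vartheta z$ and $(1-\vartheta)z$ belong to $S$, so $\langle\mu^*,\vartheta z\rangle=0$. Therefore

$$
z\le0\ \text{ on }\Sigma,\qquad z=0\ \text{ on }\Sigma\cap\operatorname{supp}\mu^*.\tag{3.6}
$$

We first cut $z$ off near $E$.

**Lemma 3.4.** *There are smooth functions $0\le\chi_i\le1$, vanishing near $E$, such that $\chi_i\to1$ pointwise outside $E$ and*

$$
|\nabla\chi_i|\,|\nabla z|+|D^2\chi_i|\,|z|\to0\quad\text{in }L^2(\Omega).\tag{3.7}
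$$

*Proof.* By compactness, $E$ consists of finitely many isolated points of type (b) and a compact set $E'$ of points of type (a). We treat these parts separately and multiply the cutoffs.

*Step 1: a pointwise bound near $E'$.* Let $D$ be one of the domains in (a). The trace of $z$ vanishes $\sigma$-a.e. on $B\cap\partial D\subset\partial\mathcal A$. Indeed, it vanishes on $\Gamma$, it vanishes $\sigma$-a.e. on $\Sigma\cap O$ by (3.6) and Assumption 4, and $\sigma(E)=0$. Here we have taken $B\subset O$. For $\vartheta\in C_c^\infty(B)$ we thus have $\vartheta z\in H_0^1(D)$ and $\Delta(\vartheta z)\in L^2(D)$.

The Green function of $D$ satisfies

$$
|\nabla_xG(x,\xi)|+\frac{G(x,\xi)}{\operatorname{dist}(x,\partial D)}\le C|x-\xi|^{1-n}.
$$

For $n=3$ see [15]. For $n=2$ this follows from the formula for the disc, since the Riemann map is bi-Lipschitz [11, Section 3.3].

Convolution with $|x|^{1-n}$ maps compactly supported $L^2$ functions into $H^1_{\rm loc}$. Put $\delta=\operatorname{dist}(\cdot,E')$. A finite covering of $E'$ therefore gives a nonnegative $W\in H^1(\mathbb R^n)$ with

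$$
1+|\nabla z|+|z|/\delta\le W\quad\text{a.e. near }E'.\tag{3.8}
$$

*Step 2: cutoffs near $E'$.* Since $E'$ has capacity zero, $C_c^\infty(\mathbb R^n\setminus E')$ is dense in $H^1(\mathbb R^n)$. Hence there are $w_i\ge0$, supported in $\{\delta<1/i\}$ and equal to $W$ near $E'$, with $\|w_i\|_{H^1}\to0$. To obtain them, multiply $|W-\phi_i|$ by a cutoff, where $\phi_i$ is a sufficiently close approximation of $W$ from that dense set.

Take a Whitney decomposition of $\mathbb R^n\setminus E'$ into cubes $Q$ of side $\ell_Q$, with the usual partition of unity $\vartheta_Q$. Let $W_Q$ and $w_{i,Q}$ denote averages over $Q$. For large $i$ put

$$
\chi_i=\sum_Qc_Q\vartheta_Q,\qquad c_Q=(1-w_{i,Q}/W_Q)^+,
$$

with $c_Q=1$ if $w_{i,Q}=0$. Then $\chi_i=0$ near $E'$ and $\chi_i=1$ on $\{\delta>C/i\}$. For touching cubes,

$$
W_Q|c_Q-c_{Q'}|\le2|W_Q-W_{Q'}|+|w_{i,Q}-w_{i,Q'}|.
$$

On $Q$ we have $\ell_Q|\nabla\chi_i|+\ell_Q^2|D^2\chi_i|\le C\max_{Q'}|c_Q-c_{Q'}|\le C$. Write $W=W_Q+(W-W_Q)$ and apply Poincaré's inequality. This gives

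$$
\int_QW^2\big(|\nabla\chi_i|^2+\delta^2|D^2\chi_i|^2\big)\le C\int_{Q^*}\big(|\nabla W|^2+|\nabla w_i|^2\big),
$$

where $Q^*$ is the union of the slightly enlarged cubes touching $Q$. These sets have bounded overlap, and only those contained in $\{\delta<C/i\}$ contribute. The sum over $Q$ therefore tends to zero. Together with (3.8), this proves (3.7) near $E'$.

*Step 3: cusps.* Let $x_0=0$ be of type (b). Near $0$, the two arcs without their common endpoint border $\operatorname{int}\mathcal A$, so they lie in $\Gamma$. Since $\kappa_0(z)<\infty$ and $\mu^*\ge c\sigma$ there, $\nabla z$ is square integrable on them.

Let $F$ map the upper half-plane conformally onto $D$, with $F(0)=0$. By the theorem on Dini-smooth corners [11, Theorem 3.9], $|F(\zeta)|\asymp|\zeta|^2$ and $|F'(\zeta)|\asymp|\zeta|$ near $0$.

Let $Z$ be the odd extension of $z\circ F$ to a small disc. In the upper half, $-\Delta Z=(h\circ F)|F'|^2$, and so $\Delta Z/\zeta\in L^2$. Solve $\bar\partial W_0=\Delta Z/(4\zeta)$ with $W_0\in H^1$. Then $\partial Z-\zeta W_0$ is holomorphic. Consequently, near $0$,

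$$
\partial Z=c_0+\zeta W_1,\qquad c_0\in\mathbb C,\quad W_1\in H^1.
$$

Square integrability of $\nabla z$ on the arcs means that $|c_0+\xi W_1(\xi)|^2/|\xi|$ is integrable near $0$ on the real axis. As $W_1$ has an $L^2$ trace, this forces $c_0=0$.

The planar Hardy–Leray inequality shows that $|W_1|^2/(|\zeta|\log|\zeta|)^2$ is integrable near $0$. Transforming back, we obtain the integrability of the first term in

$$
\frac{|\nabla z|^2}{|x|^2\log^2|x|}+\frac{z^2}{|x|^4\log^2|x|}.
$$

The second term is then integrable by Poincaré's inequality on circles, because every small circle meets the arcs, where $z=0$.

Take $\chi_i=\Theta(\log\log(1/|x|)-i)$ near $0$, where $\Theta$ is smooth and decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Then $|x||\nabla\chi_i|+|x|^2|D^2\chi_i|\le C/|\log|x||$, and (3.7) follows by dominated convergence. ∎

The next step uses two published results on functions $e\in H^2(\mathbb R^n)$.

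- *Spectral synthesis* (Hedberg [7], in the form of [1, Theorem 9.1.3]). Let $Z$ be closed, with $e=0$ on $Z$ and $\nabla e=0$ q.e. on $Z$. Then $e$ is an $H^2$ limit of functions $\vartheta e$, with $\vartheta\in C_c^\infty(\mathbb R^n\setminus Z)$ and $0\le\vartheta\le1$.
- *The Michael–Ziemer theorem* [16, Section 3.10]. Outside a set of arbitrarily small capacity, $e$ and $\nabla e$ agree with a $C^1$ function and its gradient.

The second result implies that, for a hyperplane $H$, the tangential gradient of $e$ vanishes q.e. on $H\cap\{e=0\}$. Indeed, up to a set of arbitrarily small capacity, the exceptional points lie in a $C^1$ manifold of dimension $n-2$, which has capacity zero. For $n=2$ this conclusion can also be deduced from $n=3$ by adding a variable.

Put $T=\overline{\operatorname{int}\mathcal A}$. Then $T\cap U=\emptyset$, $\partial T\subset\Gamma\cup E$, and $|\partial\mathcal A|=0$.

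**Lemma 3.5.** *Fix $i$ and let $v=\chi_iz$. Then $v$ is a limit in $H^2(\Omega\setminus T)$ of functions $V\cdot\nabla s^*+w$, all vanishing in one fixed neighborhood of $E$, with the following properties.*

1. *$V\in W^{2,m}(\Omega)^n$ is compactly supported in a fixed finite union of small neighborhoods of points of $\Gamma\cup\Sigma$.*
2. *$w\in H^2\cap H_0^1$ satisfies $|w|\le C_w\operatorname{dist}(\cdot,\partial\Omega)$. It is nonpositive near $\mathcal A$ and vanishes near $T\cup\operatorname{supp}\mu^*$.*

*Proof.* Local elliptic regularity gives $v\in H^2(\Omega\setminus T)$. Multiplication by a nonnegative smooth function preserves (3.6). By a partition of unity, we may thus assume that $v$ is supported in a small neighborhood of a point $x_0\in\overline\Omega$.

If $x_0\in E\cup\operatorname{int}\mathcal A$, then $v=0$. If $x_0\notin\mathcal A$, take $V=0$ and approximate $v$ by Lipschitz functions in $H^2\cap H_0^1$ supported away from $\mathcal A$.

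Let $x_0\in\Gamma$, and rotate so that $\nu(x_0)=e_n$. Use a $C^2$ extension of $\partial_ns^*|_{\mathcal I}$ as a new last coordinate $\xi_n$. Then $\mathcal I$ corresponds to $\{\xi_n>0\}$, and the odd extension of $v$ belongs to $H^2$. Its mollifications with a radial kernel are smooth and odd, so they have the form $\xi_n\zeta$ with $\zeta\in C_c^\infty$. In the original coordinates, they equal $V\cdot\nabla s^*$ in $\mathcal I$, with $V=\zeta e_n$. We take $w=0$.

Let $x_0\in\Sigma$. Since $\Delta s^*(x_0)>0$, we may assume $\partial_{nn}s^*(x_0)>0$. The map

$$
x\mapsto\xi=(x_1,\dots,x_{n-1},\partial_ns^*(x))
$$

is a local $W^{2,m}$ diffeomorphism, and it preserves $H^2$ because $m>n$. It sends $\mathcal A$ into $H=\{\xi_n=0\}$. Split $v$ into its odd and even parts with respect to $\xi_n$. The odd part is approximated by functions $V\cdot\nabla s^*$ as before.

The even part $e$ equals $v$ on $H$. Its derivative in $\xi_n$ is odd, and hence vanishes q.e. on $H$. Thus $\nabla e=0$ q.e. on $H\cap\{e=0\}$. Let $Z$ be the closure of the set of zeros of $e$ in the image of $\mathcal A$. Spectral synthesis approximates $e$ by functions $w=\vartheta e$ that vanish near $Z$. By (3.6), $Z$ contains the image of $\operatorname{supp}\mu^*$, and $e<0$ near all other active points. Hence $w$ has the required properties. ∎

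### 3.4. Necessary optimality conditions

*Proof of Theorem 3.1(ii).* We may assume $\kappa_0(z)<\infty$. Fix $V,w$ as in Lemma 3.5 and $\varphi\in C_c^\infty(\operatorname{int}\mathcal A)$. With $\Phi_t=\mathrm{id}-tV$, set

$$
s_t=s^*\circ\Phi_t-tw,\qquad\lambda_t=\lambda^*\circ\Phi_t+t\varphi,\qquad u_t=A\psi+\Delta s_t+\lambda_t.
$$

For small $t>0$ we have $s_t\ge0$. Near $\mathcal A$ this follows from $w\le0$, and elsewhere from $s^*\circ\Phi_t\ge c\operatorname{dist}(\cdot,\partial\Omega)$. Also $\lambda_t\ge0$, because $\lambda^*\ge c$ on $\mathcal A$. Finally, $\lambda_t$ is supported in $\Phi_t^{-1}(T)$, where $s_t=0$. Thus $\psi-s_t$ is the state for $u_t$.

Since $\Delta s^*+\lambda^*=f^*$, the chain rule gives, in $L^2$,

$$
u_t-u^*=f^*\circ\Phi_t-f^*-t\big(2DV:D^2s^*+\Delta V\cdot\nabla s^*+\Delta w-\varphi\big)+o(t).
$$

As $f^*\in H^1$ near $\operatorname{supp}V$, the quotients $(u_t-u^*)/t$ converge strongly to some $\tilde h$. The associated linearized state is $\tilde z=V\cdot\nabla s^*+w$, and

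$$
\tilde h=-\Delta\tilde z\ \text{ in }\mathcal I,\qquad\tilde h=\varphi-V\cdot\nabla f^*\ \text{ in }\operatorname{int}\mathcal A.
$$

To compute $R(u_t)$, apply Lemma 3.3 with $\Gamma_0=\Gamma\cap\operatorname{supp}V$. By Lemma 2.3,

$$
R(u_t)=t^2q_X(\tilde h)+(\lambda_t,(1-\chi)p^*)+\langle(1-\chi)\mu^*+\rho,\ s^*\circ\Phi_t-s^*\rangle+o(t^2).
$$

Here we used that $s^*$ and $w$ are annihilated by $(1-\chi)\mu^*+\rho$. The second term vanishes for small $t$, because $p^*=0$ a.e. on $T$ and $\Phi_t^{-1}(T)\setminus T\subset\{\chi=1\}$.

In the third term, $\Gamma$ contributes nothing. On $\operatorname{int}\mathcal A$ the density is bounded, while $t^{-2}s^*\circ\Phi_t$ is bounded and tends to zero pointwise. On $\Sigma$ we use Taylor's formula. It follows that

$$
\lim_{t\downarrow0}\frac{2R(u_t)}{t^2}=2q_X(\tilde h)+\int_\Sigma D^2s^*(V,V)\,\mathrm d\mu^*.\tag{3.9}
$$

Since $\nabla s^*=0$ on $\Sigma$, the points of $\Sigma$ where $D^2s^*$ has rank at least two lie locally in $C^1$ manifolds of dimension $n-2$. They have capacity zero and are therefore $\mu^*$-null. At the other points, $D^2s^*$ has rank one and trace $f^*$. Hence

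$$
D^2s^*(V,V)=|D^2s^*V|^2/f^*=|\nabla\tilde z|^2/f^*\qquad\mu^*\text{-a.e. on }\Sigma.
$$

By (3.4), the limit (3.9) equals $\kappa_0(\tilde z)$. Lemma 2.2 and (1.2) give

$$
L(\tilde h)+\kappa_0(\tilde z)\ge2\alpha\|\tilde h\|^2.
$$

Now let $\tilde z\to\chi_iz$ as in Lemma 3.5, and choose $\varphi$ so that $\tilde h\to h$ in $L^2(\mathcal A)$. Then $\tilde h\to h_i$, where $h_i=-\Delta(\chi_iz)$ in $\mathcal I$ and $h_i=h$ on $\mathcal A$. The trace theorem on $\Gamma$ and (3.5) give $\kappa_0(\tilde z)\to\kappa_0(\chi_iz)$. Since $z=0$ on $\Gamma$ and (3.6) holds, we obtain

$$
L(h_i)+\int_{\Gamma\cup\Sigma}\chi_i^2\,\frac{|\nabla z|^2}{f^*}\,\mathrm d\mu^*\ge2\alpha\|h_i\|^2.
$$

Lemma 3.4 gives $h_i\to h$ in $L^2$. The assertion follows by dominated convergence. ∎

The last proof extends a mechanism that appears among the counterexamples of [5, Section 7].

*Proof of Corollary 3.2.* If $p^*>0$ on $\partial\mathcal A\setminus\Gamma$, then $E=\emptyset$ and Theorem 3.1 applies with $O=\emptyset$. Otherwise $p^*\le-c<0$ in a small ball $B$ centered at some $x_0\in\mathcal A$. We show that $u^*$ is then not locally optimal.

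By (2.2), $\mathcal A\cap B$ has capacity zero, and $\lambda^*=\mu^*=0$ in $B$. After shrinking $B$, we have $s^*\in C^2(\overline B)$. Choose cutoffs $\vartheta,\chi\in C_c^\infty(B)$ with values in $[0,1]$, such that $\vartheta=1$ near $x_0$ and $\chi=1$ near $\operatorname{supp}\vartheta$.

Let $v_t\in H_0^1(B)$ minimize the Dirichlet integral subject to $v_t\ge t\vartheta-s^*$. Then $0<v_t\le t$ in $B$. The function $\ell_t=-\Delta v_t\in L^2$ is nonnegative and supported in $\operatorname{supp}\vartheta$. Hence

$$
s_t=s^*-t\vartheta+\chi v_t,\qquad\lambda_t=\lambda^*+\ell_t
$$

solve (1.1) for the control $u_t=u^*-t\Delta\vartheta+2\nabla\chi\cdot\nabla v_t+v_t\Delta\chi$. Interior estimates for harmonic functions give $\|u_t-u^*\|\le Ct$.

Since $s^*\le C|x-x_0|^2$, we have $v_t\ge t/2$ on a ball of radius $c\sqrt t$. Therefore

$$
t\int_B\ell_t\ge\int_B|\nabla v_t|^2\ge c\|v_t\|_{L^6}^2\ge ct^{5/2}.
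$$

Thus $R(u_t)=(\ell_t,p^*)\le-ct^{3/2}$. The remaining terms in the expansion of $J$ are $O(t^2)$, so the cost decreases for small $t$. ∎

### 3.5. An example

Let $\Omega=\{|x|<2\}$, $A=-\Delta$ and $\psi=0$. Choose smooth functions $\omega,P,b$ on the unit sphere, extended homogeneously of degree zero, as follows:

- $0\le\omega<1/4$, and $\{\omega=0\}$ consists of a closed spherical cap and one further point;
- $P\ge0$, and $P$ is positive exactly on the open cap;
- $b>0$ on $\{\omega=0\}$.

Put $d=\big||x|-1\big|-\omega$. Near the set $\mathcal A=\{d\le0\}$, define

$$
s^*=\tfrac12(d^+)^2,\qquad\lambda^*=(1+|\nabla\omega|^2)\mathbf 1_{\mathcal A},\qquad p^*=P+b\,d^+.
$$

Extend $s^*$ smoothly and positively, with $s^*=2-|x|$ near $\partial\Omega$, and extend $p^*$ smoothly with compact support. Set $y^*=-s^*$ and $u^*=\Delta s^*+\lambda^*$. Let $\mu^*$ be the singular part of $\Delta p^*$. Its surface density is $b|\nabla d|$ on $\{d=0,\ \omega>0\}$ and $2b$ on the cap.

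For the cost (2.6), system (2.2) and Assumptions 1(i) and 2–4 hold for every $\gamma>0$. Here $\Sigma$ is the open cap. The set $E$ consists of its rim, which is a junction, and of one double point. Define

$$
\gamma_0=\sup_{h\in\mathcal C\setminus\{0\}}\frac{-\|z\|^2-\kappa_0(z)}{\|h\|^2}.
$$

This number is independent of $\gamma$. It is finite by the trace theorem, since the negative part of $\mu^*$ has compact support in $\Gamma$. It is positive if $b$ is sufficiently negative on an open subset of $\{\omega>0\}$. To see this, test with a fixed $z$ that is supported near the corresponding part of $\Gamma$, vanishes on $\mathcal A$, is smooth up to $\Gamma$, and has $\partial_\nu z\not\equiv0$.

For such $b$, Theorem 3.1 shows that quadratic growth holds exactly when $\gamma>\gamma_0$, and that $u^*$ is not locally optimal when $\gamma<\gamma_0$. The form $L$ is coercive for every $\gamma>0$, whereas (1.3) fails for every $\beta$ because $\mu^*$ has a negative singular part. The criteria based on (1.3) therefore cannot distinguish these two cases.
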